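# PRICE THE CERTIFICATE: EXACT MARGINS AND MOMENT DEPTH

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a service must establish $\mathbb EQ>p$, where $Q$ is a generator's probability of passing a verifier under a random evidence ordering, but can consult only finitely many averaged scores of $Q$. A recent theorem shows that a threshold on one monotone score can be lossless only if the score is affine. We determine how much is lost, for any finite family of scores and any decision rule. The optimal completeness margin equals a weighted approximation error and obeys a sharp stability inequality. Our main result evaluates this margin given $k$ score moments or $k$ verifier draws per ordering. For analytic targets with converging Chebyshev coefficient ratios, it is asymptotic to the worst-case identification width times $e^{-\mathcal K(p)}$, uniformly over thresholds. Here $\mathcal K(p)$ is the least relative entropy from an explicit harmonic measure to a boundary null law. We identify the limiting least favorable law and obtain exact constants for targets with power singularities. Finally, we classify the scores that are lossless on beta laws: many work at one threshold, but only affine scores work at two.

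## 1 Introduction

A certification rule can be perfectly safe and still turn away generators that meet their contract. An auditor may respond by recording the variance of an uncertainty score as well as its mean, or by sampling more outputs for each evidence ordering. The value of either change depends on how far above the contract level a generator must be before acceptance is guaranteed. This distance is the *completeness margin*.

We use the model of Anonymous (2026), in which a random ordering determines a success probability $Q$. Their Theorem 1 treats a threshold on the mean of one continuous nonincreasing score. It identifies the largest safe cutoff as a convex envelope, and shows that the margin vanishes exactly for strictly decreasing affine scores. They compute a positive margin for a single log mean on a known interval. Their Theorem 3 shows that finitely many verifier draws identify only polynomial targets, without measuring the resulting ambiguity.

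We improve the first theorem in two steps. First, Theorem 1 gives the exact margin for arbitrary scores and arbitrary rules. It turns the affine characterization into an inequality that is sharp at every threshold. Second, Theorems 2 and 3 evaluate the margin, including its leading constant, as the number of moments grows. The same formulas quantify the finite-depth obstruction. A complementary result settles the lossless question on the beta family.

All margins are population quantities: they describe the loss that remains with unlimited orderings. Section 5 evaluates them for the log, near-linear and power scores of Anonymous (2026). The appendices contain the proofs.

## 2 Target, gates, and matched comparisons

Let $Q$ have law $P$ on a compact interval, and write $Pf=\mathbb E_Pf(Q)$. Fix a continuous nonconstant target $\psi$ with range $[t_0,t_1]$ and a threshold $p\in(t_0,t_1)$. The event to be certified is $P\psi>p$. Mean success is the case $\psi(q)=q$.

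The available scores $\Phi=(\phi_1,\dots,\phi_k)$ are real Borel functions, which need not be bounded, continuous or monotone. We allow every law that integrates them. Put $V=\operatorname{span}\{1,\phi_1,\dots,\phi_k\}$, and write $P\sim P'$ when $P\Phi=P'\Phi$.

A *gate* accepts $P$ when $P\Phi$ lies in a prescribed subset of $\mathbb R^k$. It is *safe* if it rejects every law with $P\psi\le p$. Its *margin* is the supremum of $P\psi-p$ over rejected laws, and a safe gate with margin zero is *lossless*. Define

$$
\gamma_V(p)=\text{the smallest margin of a safe gate},\qquad D_V=2\inf_{f\in V}\|\psi-f\|_\infty .
$$

Table 1 compares the closest results by the information they use and the quantity they determine.

**Table 1: Earlier guarantees for moment information.**

| Work | Information and target | Guarantee |
|---|---|---|
| Anonymous (2026) | One monotone score; $\mathbb EQ>p$ | Safe cutoff, affine characterization, margin of one log mean |
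| Lepski et al. (1999); Wu & Yang (2016); Ye (2026) | $k$ moments; continuous target | Worst-case width $D_V$, with no threshold |
| Canonne et al. (2022); Kania et al. (2025) | $k$ moments; mean absolute value with a tolerance | Constrained dual program, bounds up to constants |
| Gamboa & Lozada-Chang (2004) | $k$ moments; the next moment | Range asymptotics through entropy and the arcsine law |
| This work | Any finite score family; $P\psi>p$ | Exact margin, and its limit law for moments at each threshold |

The qualitative fact that only affine functions have integrals determined by the mean also appears in Stroock (2023). Li & Yang (2026) find the exponential rate of a different identification loss, the regret of a posterior mean. Our tools are classical: moment duality (Kemperman, 1968), Carathéodory–Fejér approximation (Gutknecht & Trefethen, 1982), and theorems of Szegő and Bernstein. To our knowledge, the threshold-dependent limit laws obtained from them are new.

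## 3 Population margin geometry

A safe gate must reject every law whose score means could have come from a null law. Separating the remaining laws from these gives an exact formula.

**Theorem 1 (Exact margin and sharp stability).** *For every finite score family,*

$$
\begin{aligned}
\gamma_V(p)&=\sup\{P'\psi-p:\ P'\sim P,\ P\psi=p\}\\
&=\min\{w(p):\ w\text{ affine},\ f\in V,\ 0\le f-\psi\le w\circ\psi\}.
\end{aligned}\tag{1}
$$

*For a suitable minimizer $f$, the single threshold $Pf>p+\gamma_V(p)$ is an optimal safe gate. The function $\gamma_V$ is concave and has supremum $D=D_V$. If $\psi$ is scaled to have range $[0,1]$, then*

$$
\min\Big\{(1-p)D,\ \frac{pD}{1-D}\Big\}\le\gamma_V(p)\le D, \tag{2}
$$

*where the fraction is $+\infty$ at $D=1$. For all $p,D\in(0,1)$, the lower bound is attained with $\psi(q)=q$ and one continuous nonincreasing score. In particular, a lossless gate exists if and only if $\psi\in V$.*

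For one score and $\psi(q)=q$, the condition $\psi\in V$ says that the score is nonconstant and affine. This recovers the characterization of Anonymous (2026) without regularity assumptions and for every rule. For polynomial scores and the target $|x|$, the dual in Eq. (1) is essentially that of Canonne et al. (2022), and the identity $\sup\gamma_V=D_V$ is the usual moment-matching duality. Appendix A proves the general statement by two supporting-hyperplane arguments.

### 3.1 Restricted ordering families

Beta laws are a standard model for heterogeneous success probabilities. Call $\phi$ *beta-lossless at $p$* if some cutoff $c$ satisfies $P\phi<c\iff\mathbb E_PQ>p$ for every beta law on $[0,1]$. Write $d_p(q)=\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))$.

**Proposition 1 (Lossless scores on beta laws).** *Let $\phi$ be continuous, nonincreasing and nonconstant on $[0,1]$. It is beta-lossless at $p\in(0,1)$ with cutoff $c$ if and only if, for some function $h$,*

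$$
\phi(q)=c+(p-q)\,h(d_p(q)),\qquad q\in(0,1)\setminus\{p\}. \tag{3}
$$

*It is beta-lossless at two distinct thresholds if and only if it is affine.*

Every bounded, continuous, positive, strictly increasing $h$ gives a nonlinear example. The first assertion is an instance of Neyman structure (Lehmann & Scheffé, 1950). The second composes two involutions, a device used for Heisenberg uniqueness pairs (Jaming & Kellay, 2018). Appendix A.1 gives the proof.

## 4 Margin cost and finite-depth measurement

Let $X\in[-1,1]$ be a continuous bijective function of $Q$, write $\psi=g(X)$, and identify $P$ with the law of $X$. Take $V=\Pi_k$, the polynomials in $X$ of degree at most $k$. Abbreviate the margin and width to $\gamma_k$ and $D_k=2E_k(g)$, where $E_k$ is the best uniform approximation error. This covers two observation models.

- **Score moments.** $X$ is a rescaled strictly monotone score and $g$ is its inverse, so the target is mean success.
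- **Verifier counts.** $X$ is a rescaling of $Q$. The law of the count from $k$ verifier draws is equivalent to the first $k$ moments of $X$.

Both extrema in Eq. (1) are now attained. We call the null member $P$ of a maximizing pair *least favorable*.

For counts, $\gamma_k(p)$ is also an exact testing boundary. Every level-$\alpha$ test accepts the other member of that pair with probability at most $\alpha$, however many orderings it samples. Conversely, the optimal $f\in\Pi_k$ has a bounded unbiased count estimator. A Hoeffding test is therefore consistent against every law beyond the margin.

### 4.1 Analytic targets

Expand $g=\sum_{j\ge0}\hat g_jT_j$ in Chebyshev polynomials, and suppose that

$$
\hat g_{j+1}/\hat g_j\to\rho\in(-1,1). \tag{4}
$$

Then $g$ is analytic on $[-1,1]$. Define

$$
\omega(dx)=\frac{1-\rho^2}{1-2\rho x+\rho^2}\,\frac{dx}{\pi\sqrt{1-x^2}},\qquad
\varepsilon_k=\frac{2|\hat g_{k+1}|}{1-\rho^2},\qquad
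\mathcal K(p)=\inf_{Pg=p}\mathrm{KL}(\omega\|P).
$$

The law $\omega$ is harmonic measure of the interval seen from $(\rho+\rho^{-1})/2$. At $\rho=0$ it is the arcsine law.

**Theorem 2 (Entropy law for the margin).** *Under Eq. (4), $D_k\sim\varepsilon_k$ and*

$$
\sup_{t_0<p<t_1}\left|\frac{\gamma_k(p)}{\varepsilon_k\,e^{-\mathcal K(p)}}-1\right|\longrightarrow0. \tag{5}
$$

*For fixed $p$, every sequence of least favorable laws converges weakly to*

$$
P_p(dx)=\frac{\omega(dx)}{1+\lambda_p(g(x)-p)}. \tag{6}
$$

*Here $\lambda_p$ uniquely maximizes $\int\log(1+\lambda(g-p))\,d\omega$ over those $\lambda$ for which $1+\lambda(g-p)>0$ on $[-1,1]$. The maximum equals $\mathcal K(p)$.*

The worst-case width is thus asymptotically attained at just one threshold, $p=\omega g$. Uniformity also covers high-reliability contracts. If $g$ has range $[0,1]$, then as $k\to\infty$ and $p\uparrow1$ at any relative speed,

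$$
\gamma_k(p)\sim(1-p)\,\varepsilon_k\exp\Big(-\int\log(1-g)\,d\omega\Big). \tag{7}
$$

The closest precedent is Gamboa & Lozada-Chang (2004), who express the range of the next moment through $\mathrm{KL}(\text{arcsine}\|P)$; see also Dette et al. (2018). Theorem 2 concerns a fixed nonpolynomial target, to which every omitted moment contributes. These contributions move the reference law from the arcsine law to $\omega$. The functional $\mathcal K$ and its one-dimensional dual are familiar from bandit theory (Honda & Takemura, 2010).

The upper bound corrects the Chebyshev truncation in its last few coefficients. The lower bound adds opposite high-frequency oscillations to a smoothed null law. This argument extends beyond Eq. (4). Write $x=\operatorname{Re}z$ with $z=e^{i\theta}$, and let $\tilde P$ be the conjugation-invariant lift of $P$ to the circle. For a real sequence $\xi\in\ell^1$, put $\xi(z)=\sum_{j\ge0}\xi_jz^j$ and

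$$
\Lambda_\xi(P)=\inf_c\int|\xi(z)+c(\bar z)|\,d\tilde P,
$$

where $c$ ranges over real polynomials with $c(0)=0$.

**Proposition 2 (General analytic limits).** *Suppose that $(\hat g_{k+1+j}/s_k)_{j\ge0}\to\xi\ne0$ in $\ell^1$ along an infinite set of $k$, for some nonzero reals $s_k$. Along that set,*

$$
\frac{\gamma_k(p)}{2|s_k|}\longrightarrow\max_{Pg=p}\Lambda_\xi(P)>0 .
$$

*Every nonpolynomial function analytic on $[-1,1]$ admits such a set.*

Appendix B proves the proposition, and Appendix C deduces Theorem 2.

### 4.2 Singular targets

Clipping creates corners, and inverting a power score creates an endpoint singularity. For $0<\tau<2$, Bernstein (1938a,b) proved that there is a constant $\beta_\tau\in(0,\infty)$ with

$$
k^\tau E_k(|x-x_0|^\tau)\to\beta_\tau(1-x_0^2)^{\tau/2},\qquad |x_0|<1. \tag{8}
$$

The constant $\beta_1$ is approximately $.2802$.

**Theorem 3 (Atomic law for the margin).** *Let $0<\tau<2$ and $g=g_0+\sum_{i=1}^{I}c_i|x-x_i|^{\tau_i}$, with $I\ge1$, distinct $x_i\in[-1,1]$, nonzero $c_i$, and $E_k(g_0)=o(k^{-\tau})$. Suppose $\tau_i=\tau$ at interior points and $\tau_i=\tau/2$ at endpoints. Set*

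$$
A_i=\begin{cases}2|c_i|\beta_\tau(1-x_i^2)^{\tau/2},&|x_i|<1,\\ 2^{1-\tau/2}|c_i|\beta_\tau,&|x_i|=1.\end{cases}
$$

*Then, for each $p\in(t_0,t_1)$,*

$$
k^\tau\gamma_k(p)\longrightarrow\max_{Pg=p}\ \sum_iA_i\,P(\{x_i\}). \tag{9}
$$

Each singularity contributes in proportion to the mass that a boundary null law places on it. Appendix D proves this by localizing Bernstein's approximants.

## 5 Explicit evaluation

### 5.1 Score moments and verifier counts

Let $u(q)=-\log\operatorname{clamp}(q;\delta,1-\delta)$ with $0<\delta<1/2$. For $0<a<b\le1$, put $R=\log(b/a)$ and $\rho_0=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. For a cutoff $c\in(u(1),u(0))$, put $\eta=(c-u(1))/(u(0)-u(1))$.

**Corollary 1 (Sharp margins).** *As $k\to\infty$, the optimal margins are asymptotic to the entries of Table 2.*

**Table 2: Optimal margins with $k$ moments or $k$ verifier draws. In each row, $\mathcal K$ uses that row's $g$ and $\rho$, given in Appendix E.**

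| Information | Event | Support | Margin |
|---|---|---|---|
| Moments of $-\log Q$ | $\mathbb EQ>p$ | $[a,b]$ | $4\sqrt{ab}\,\dfrac{(R/4)^{k+1}}{(k+1)!}\,e^{-\mathcal K(p)}$ |
| Moments of $(1-Q)+(1-Q)^2$ | $\mathbb EQ>p$ | $[0,1]$ | $\dfrac{2}{\sqrt{3\pi}}\,2^{-k}k^{-3/2}\,e^{-\mathcal K(p)}$ |
| Moments of $(1-Q)^r$, $r>1$ | $\mathbb EQ>p$ | $[0,1]$ | $2p\,\beta_{2/r}\,(2k)^{-2/r}$ |
| Verifier counts | $\mathbb E\log Q>p$ | $[a,b]$ | $\dfrac{4\rho_0^{k+1}}{(1-\rho_0^2)(k+1)}\,e^{-\mathcal K(p)}$ |
| Verifier counts | $\mathbb Eu(Q)<c$ | $[0,1]$ | $\dfrac{\beta_1\sqrt{\delta(1-\delta)}}{k}\Big(\dfrac\eta\delta+\dfrac{1-\eta}{1-\delta}\Big)$ |

The affine characterization places the first three scores in a single class. Their margins decay factorially, geometrically and polynomially, respectively. As a numerical check, the first formula gives about $.0203$ at $k=1$, $[a,b]=[.625,.985]$ and $p=.8$. The exact value in Anonymous (2026, Table C.3) is $.02037$.

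### 5.2 The clipping floor

The clipped loss is not injective, so its moments cannot remove the margin entirely. Finitely many of them already reach the limit.

**Proposition 3 (Finite saturation).** *Fix $p\in(0,1)$ and $\delta<\min\{1/2,1-p\}$. The optimal margin for $\mathbb EQ>p$ on $[0,1]$ from $k$ moments of $u(Q)$ is at least $\delta$. It equals $\delta$ exactly when $k\ge k_\delta$, for a finite $k_\delta$. As $\delta\downarrow0$,*

$$
k_\delta\sim\tfrac12t_*\log(1/\delta),
$$

*where $t_*\approx2.2334$ is the positive solution of $\sqrt{1+t^2}-t\operatorname{arsinh}t=-1$.*

The constant $t_*$, and its derivation from Chebyshev coefficients, appear in the work of Aggarwal & Alman (2022) on approximating exponentials. Appendix E proves both results of this section.

## 6 Discussion and conclusion

The loss from a nonlinear certificate has an exact value, and a threshold on one linear combination of the scores attains it. With many moments, the regularity of the target sets the rate of decay. The contract level enters through an entropy projection under Eq. (4), and through an allocation of atoms for power singularities.

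The limit laws hold for a fixed target, and we give no rate for their relative error. Uniformity in the threshold is proved for Theorem 2 only. We have also not determined how many orderings are needed to approach the population margin.

## Reproducibility statement

No simulations or data are used. Beyond textbook analysis, the proofs use the theorems of Bernstein, Szegő and Jackson and Debye's Bessel asymptotic, each stated where it is needed.

## A Exact margin and lossless gates

*Proof of Theorem 1.* For $t\in[t_0,t_1]$, let $M(t)=\sup\{P'\psi:P'\sim P,\ P\psi=t\}$. Mixing pairs shows that $M$ is concave. Since $M\le t_1=M(t_1)$, it is nondecreasing. A safe gate rejects every law equivalent to a null law, and the gate that rejects only these laws is safe. Hence $\gamma_V(p)=M(p)-p$.

If $(f,w)$ is feasible in Eq. (1), $P'\sim P$ and $P\psi=p$, then
$$P'\psi\le P'f=Pf\le p+w(p).$$

For the converse, let $\ell$ be any affine majorant of $M$. On the convex symmetric set $C=\{P'\Phi-P\Phi\}$, define

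$$
B(v)=\sup\{P'\psi-\ell(P\psi):P'\Phi-P\Phi=v\}.
$$

This function is finite and concave, and $B(0)\le0$. By symmetry, $0$ lies in the relative interior of $C$. A supergradient $\vartheta$ at $0$ therefore satisfies $B(v)\le\vartheta\cdot v$ on $C$. Taking point masses gives

$$
\psi(q')-\vartheta\cdot\Phi(q')\le\ell(\psi(q))-\vartheta\cdot\Phi(q)\qquad\text{for all }q,q'.
$$

Thus $f=\vartheta\cdot\Phi+\sup(\psi-\vartheta\cdot\Phi)$ belongs to $V$ and satisfies

$$
\psi\le f\le\ell\circ\psi. \tag{10}
$$

Choosing $\ell$ to support $M$ at $p$, and setting $w(t)=\ell(t)-t$, proves Eq. (1). This $\ell$ is nondecreasing, so $P\psi\le p$ implies $Pf\le M(p)$. Also $Pf\le M(p)$ implies $P\psi\le M(p)$. The stated gate is therefore safe and optimal.

Let $S=\sup\{P'\psi-P\psi:P'\sim P\}$. By concavity, $S$ is the supremum of $\gamma_V$ over the open interval. Subtracting elements of $V$ from $\psi$ gives $S\le D$. Equation (10) with $\ell(t)=t+S$ gives $D\le S$.

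Now let $\psi$ have range $[0,1]$, and write an optimal $w$ as $w(t)=w_0+st$. It is nonnegative on $[0,1]$. If $s\le0$, then $D\le w_0$ and $w(p)\ge(1-p)D$. If $s>0$, then

$$
-\frac{s}{1+s}\le\frac{f}{1+s}-\psi\le\frac{w_0}{1+s},
$$

so $w_0+(1-D)s\ge D$. Hence $w_0+ps\ge D\min\{1,p/(1-D)\}$. This proves Eq. (2).

For sharpness, take $\psi(q)=q$ on $[0,1]$ and $d\in(0,1)$. Each of the scores $-\max(q,d)$ and $-\min(q,1-d)$ is constant on an interval of length $d$, and differs from $-q$ by a function of oscillation $d$. Each therefore has $D=d$. The inequalities

$$
0\le\max(q,d)-q\le d(1-q),\qquad 0\le\frac{\min(q,1-d)}{1-d}-q\le\frac{dq}{1-d}
$$

bound their margins by the two entries of the minimum in Eq. (2).

Finally, if $\gamma_V(p)=0$, the optimal $w$ is nonnegative on $[t_0,t_1]$ and vanishes at an interior point. Thus $w\equiv0$ and $\psi=f\in V$. If $\psi\in V$, the gate $P\psi>p$ is available and lossless. □

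### A.1 Beta laws

*Proof of Proposition 1.* For fixed $\kappa>0$, the mean of $\phi$ under $\mathrm{Beta}(\kappa m,\kappa(1-m))$ is continuous in $m$. It is strictly decreasing by the monotone likelihood ratio property. Losslessness is therefore equivalent to this mean being $c$ at $m=p$ for every $\kappa$.

At $m=p$, the density is proportional to $e^{-\kappa d_p(q)}/[q(1-q)]$, and $d_p'(q)=(q-p)/[q(1-q)]$. Let $q_-(t)<p<q_+(t)$ solve $d_p(q)=t$, and put $H=(\phi-c)/(p-q)$. Substitution on the two branches gives

$$
\int_0^1\frac{(\phi(q)-c)e^{-\kappa d_p(q)}}{q(1-q)}\,dq
=\int_0^\infty e^{-\kappa t}\,[H(q_-(t))-H(q_+(t))]\,dt,
$$

with absolute convergence. By uniqueness of Laplace transforms and continuity, this vanishes for all $\kappa$ exactly when $H\circ q_-=H\circ q_+$. That is Eq. (3).

Affine scores are lossless at every threshold. Conversely, suppose $\phi$ is lossless at $p_1\ne p_2$ with cutoffs $c_1,c_2$. Let $\ell$ be affine with $\ell(p_i)=c_i$, and put $f=\phi-\ell$. Let $\sigma_i$ be the decreasing involution of $(0,1)$ that preserves $d_{p_i}$. By Eq. (3), $f(q)/(p_i-q)$ is $\sigma_i$-invariant. The same substitution shows that

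$$
S(q)=\int_{1/2}^q\frac{f(s)}{s(1-s)}\,ds
$$

satisfies $S\circ\sigma_i=S$ for $i=1,2$.

The increasing homeomorphism $T=\sigma_2\circ\sigma_1$ has no fixed point. Indeed, if $\sigma_1q=\sigma_2q=q'$, then

$$
p_i\log\frac q{q'}+(1-p_i)\log\frac{1-q}{1-q'}=0,\qquad i=1,2.
$$

This forces $q'=q$ and hence $q=p_1=p_2$, a contradiction. Replacing $T$ by its inverse if necessary, we may assume that all forward orbits decrease to $0$.

Every two-sided orbit meets the compact interval $[T(1/2),1/2]$, so the $T$-invariant function $S$ is bounded. Continuity of $f$ then forces $f(0)=0$. Since $\phi$ is nonincreasing, $f(q)\le Cq$ for some $C\ge0$, and so $S'\le2C$ on $(0,1/2)$.

Given $x,y\in(0,1)$, choose iterates $x'<y'$ of $x$ and $y$ with $y'$ arbitrarily small. Then $S(y)-S(x)=S(y')-S(x')\le2Cy'$. Thus $S(y)\le S(x)$ for all $x,y$, so $S$ is constant and $f=0$. □

## B Limits of moment ambiguity

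Define $W_k(P)=\max\{P'g-Pg:P'\sim P\}$, with equivalence on $\Pi_k$. Then $\gamma_k(p)=\max_{Pg=p}W_k(P)$ and $D_k=\max_PW_k(P)$. We use two elementary facts. First,

$$
f\in\Pi_k,\quad|g-f|\le v,\quad P'\sim P\quad\Longrightarrow\quad|P'g-Pg|\le Pv+P'v. \tag{11}
$$

Second, if $P_k\to P$ weakly and $P_k'$ agrees with $P_k$ on $\Pi_k$, then $P_k'\to P$, because all moments converge.

For $e_k>0$, say that $W_k/e_k$ *hypo-converges* to a bounded functional $\Lambda$ if the following hold.

- **(U)** Whenever $P_k\to P$, we have $\limsup W_k(P_k)/e_k\le\Lambda(P)$.
- **(L)** Each $P$ is the limit of some $P_k$ with $\liminf W_k(P_k)/e_k\ge\Lambda(P)$.

**Lemma 1 (Transfer to margins).** *Under (U) and (L), $D_k/e_k\to\max\Lambda$ and $\gamma_k(p)/e_k\to\max_{Pg=p}\Lambda(P)$. Every limit point of least favorable laws attains the latter maximum.*

*Proof.* Given $P$ with $Pg=p$, take $P_k$ from (L), together with its maximizing partner. Mix both laws with the same point mass at a maximum or minimum of $g$, so that the first has target mean exactly $p$. Since $P_kg\to p\in(t_0,t_1)$, the required weight is $o(1)$, and the gap is multiplied by $1-o(1)$. Thus $\liminf\gamma_k(p)/e_k\ge\Lambda(P)$.

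Applying (U) along weakly convergent subsequences of least favorable laws gives the reverse bound and the last assertion. The proof for $D_k$ omits the constraint. □

**Lemma 2 (Analytic ambiguity).** *Under the hypothesis of Proposition 2, $W_k/(2|s_k|)$ hypo-converges to $\Lambda_\xi$ along the given set of $k$.*

*Proof of (U).* Write $N=k+1$, and fix a real polynomial $c$ with $c(0)=0$. For $N\ge\deg c$, the function $f_k=\sum_{j\le k}\hat g_jT_j-s_k\operatorname{Re}\{z^Nc(\bar z)\}$ lies in $\Pi_k$. Convergence in $\ell^1$ gives, uniformly in $z$,

$$
g-f_k=s_k\operatorname{Re}\{z^N(\xi(z)+c(\bar z))\}+o(|s_k|). \tag{12}
$$

The modulus $|\xi(z)+c(\bar z)|$ is a continuous function of $x$. Apply Eq. (11), pass to the limit, and take the infimum over $c$.

*Proof of (L).* Allowing complex coefficients in $c$ does not lower $\Lambda_\xi(P)$, by convexity and the symmetry of $\tilde P$. Hahn–Banach in $L^1(\tilde P)$ therefore gives a function $\chi$ with $|\chi|\le1$ such that $F_j=\int z^j\chi\,d\tilde P$ satisfies

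$$
F_j=0\quad(j<0),\qquad\sum_{j\ge0}\xi_jF_j=\Lambda_\xi(P).
$$

Averaging $\chi(z)$ with $\overline{\chi(\bar z)}$ makes every $F_j$ real.

Fix $L\ge2$, and let $J_L(\zeta)=\sum_{|j|<L}(1-|j|/L)\zeta^j\ge0$ be the Fejér kernel on the circle. Put

$$
F(z)=\int J_L(z\zeta)\chi(\zeta)\,d\tilde P(\zeta)=\sum_{0\le j<L}\Big(1-\frac jL\Big)F_jz^j,
\qquad v(z)=\int J_L(z\zeta)\,d\tilde P(\zeta).
$$

Then $v\ge|F|$, and $v$ is a probability density for $d\theta/2\pi$. For $0<|m|<L$, the function $c_m=(1-|m|/L)\,|F|\,(F/|F|)^m$ is continuous when set to zero where $F=0$. For $|\zeta|=1$,

$$
v+\sum_{0<|m|<L}c_m\zeta^m=v-|F|+|F|\,J_L(\zeta F/|F|)\ge0 .
$$

Keep $c_1=(1-1/L)F$ and $c_{-1}=\overline{c_1}$. Replace the other $c_m$ by trigonometric polynomials, preserving $c_{-m}=\overline{c_m}$, with total uniform error at most $1/L$. Let $d$ bound the degrees of all the $c_m$. For $N>d$, the functions

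$$
v_\pm(z)=\frac{L}{L+1}\Big[v(z)+\frac1L+\sum_{0<|m|<L}c_m(z)(\pm z^N)^m\Big]
$$

are probability densities. Let $P_\pm$ be the corresponding laws of $\operatorname{Re}z$. The even values of $m$ cancel in the difference, so

$$
v_+-v_-=4\,\frac{L-1}{L+1}\operatorname{Re}(z^NF)+r_N .
$$

Here $r_N$ is bounded uniformly in $N$, and its frequencies have modulus at least $3N-d\ge2N$. No frequency of modulus at most $k$ occurs in the difference, so $P_+\sim P_-$. The integral of $gr_N$ is $O(\sum_{j\ge2N}|\hat g_j|)=o(|s_k|)$. Consequently,

$$
\frac{P_+g-P_-g}{2s_k}\longrightarrow\frac{L-1}{L+1}\sum_{0\le j<L}\Big(1-\frac jL\Big)F_j\xi_j . \tag{13}
$$

As $N\to\infty$, both $P_\pm$ converge to the law induced by the density $(Lv+1)/(L+1)$. As $L\to\infty$, that law converges to $P$. The right side of Eq. (13) converges to $\Lambda_\xi(P)$, since $|F_j|\le1$. Take $P_k=P_-$ if $s_k>0$ and $P_k=P_+$ otherwise, and let $L$ grow sufficiently slowly with $k$. □

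*Proof of Proposition 2.* Lemmas 1 and 2 give the limit. Some law with $Pg=p$ dominates a positive multiple of the arcsine law. Since $\int|\xi(z)+c(\bar z)|\,d\theta/2\pi\ge\max_j|\xi_j|$, the limit is positive.

If $g$ is analytic and nonpolynomial, there is $r<1$ such that $|\hat g_j|r^{-j}$ tends to zero and has infinitely many nonzero terms. For infinitely many $N$, its $N$th term is nonzero and at least as large as all later terms. For these $N$, $|\hat g_{N+j}/\hat g_N|\le r^j$. A subsequence of these normalized tails converges in $\ell^1$, and its limit has $\xi_0=1$. □

## C Proof of the entropy law

### C.1 Fixed thresholds

The lift of $\omega$ is the Poisson measure $d\tilde\omega=(1-\rho^2)|1-\rho z|^{-2}\,d\theta/2\pi$. We use Szegő's theorem in the following form (Simon, 2005, §2.5). For a finite positive measure $\mu$ on the circle,

$$
\inf_{H(\rho)=1}\int|H|\,d\mu=\exp\int\log\frac{d\mu_{\rm ac}}{d\tilde\omega}\,d\tilde\omega, \tag{14}
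$$

where $H$ ranges over polynomials and $\mu_{\rm ac}$ is the absolutely continuous part. Real coefficients suffice when $\mu$ is conjugation-invariant.

By Eq. (4) and dominated convergence, Lemma 2 applies with $s_k=\hat g_{k+1}$ and $\xi(z)=1/(1-\rho z)$. As $c$ varies, $H(y)=1+(y-\rho)c(y)/y$ ranges over all real polynomials with $H(\rho)=1$, and

$$
|\xi(z)+c(\bar z)|=\frac{|H(z)|}{|1-\rho z|}. \tag{15}
$$

Apply Eq. (14) to $d\mu=d\tilde P/|1-\rho z|$. Since $\int\log|1-\rho z|\,d\tilde\omega=\log(1-\rho^2)$, we obtain

$$
\Lambda_\xi(P)=\frac{e^{-\mathrm{KL}(\omega\|P)}}{1-\rho^2}.
$$

Lemma 1 now gives $D_k\sim\varepsilon_k$ and $\gamma_k(p)/\varepsilon_k\to e^{-\mathcal K(p)}$.

To identify the minimizer, note that $g$ is Lipschitz and that the density of $\omega$ is bounded below. Hence $\int(g-t_0)^{-1}d\omega=\int(t_1-g)^{-1}d\omega=\infty$. The derivative

$$
\int\frac{g-p}{1+\lambda(g-p)}\,d\omega
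$$

therefore decreases strictly from $+\infty$ to $-\infty$ on the admissible interval of $\lambda$. Let $\lambda_p$ be its zero, and put $w_p=1+\lambda_p(g-p)$. The vanishing derivative shows that $P_p=\omega/w_p$ is a probability law with $P_pg=p$.

For any $P$ with $Pg=p$, the measure $w_pP$ is a probability law, and

$$
\mathrm{KL}(\omega\|P)=\mathrm{KL}(\omega\|w_pP)+\int\log w_p\,d\omega .
$$

Thus $P_p$ is the unique minimizer and $\mathcal K(p)=\int\log w_p\,d\omega$. Lemma 1 gives convergence of the least favorable laws.

### C.2 Uniformity in the threshold

Write $G(w)=\exp\int\log w\,d\omega$. Near an extreme threshold, we need approximants whose error vanishes at the extrema of $g$. The following estimate is of classical Bernstein–Szegő type.

**Lemma 3 (Vanishing weights).** *Assume Eq. (4). Let $w$ be a positive continuous function times finitely many factors $|x-x_i|$, where the $x_i\in[-1,1]$ may repeat. There are $f_k\in\Pi_k$ such that, uniformly on $[-1,1]$,*

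$$
|g-f_k|\le(1+o(1))\,\frac{\varepsilon_k}{2}\,\frac{w}{G(w)} .
$$

*Proof.* First suppose $w>0$. Approximate $\log(w|1-\rho z|)$ uniformly by $\operatorname{Re}B(z)$, with $B$ a real polynomial. By the Poisson formula, $B(\rho)$ approximates $\log((1-\rho^2)G(w))$. Let $H$ be a Taylor polynomial of $e^{B-B(\rho)}$ about $\rho$. Then $H(\rho)=1$, and $|H|/|1-\rho z|$ can be made uniformly as close as desired to $w/((1-\rho^2)G(w))$. Equations (12) and (15) and a diagonal choice prove the claim.

We add the factors by induction, proving the claim for all $g$ satisfying Eq. (4). Put $h(x)=(g(x)-g(x_0))/(x-x_0)$. With $U_i$ the Chebyshev polynomials of the second kind,

$$
\frac{T_n(x)-T_n(x_0)}{x-x_0}=U_{n-1}(x_0)+2\sum_{j=1}^{n-1}U_{n-1-j}(x_0)T_j(x).
$$

Since $|U_i(x_0)|\le i+1$, dominated convergence gives

$$
\hat h_k=2\sum_{i\ge0}\hat g_{k+1+i}U_i(x_0)\sim\frac{2\hat g_{k+1}}{1-2\rho x_0+\rho^2}=\frac{\hat g_{k+1}}{G(|x-x_0|)} .
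$$

The last equality holds because $2|x-x_0|=|1-2x_0z+z^2|$, and this polynomial has no zero in the open disk. Thus $h$ satisfies Eq. (4) with the same $\rho$. If $h_{k-1}\in\Pi_{k-1}$ approximates $h$ with weight $w$, then $g(x_0)+(x-x_0)h_{k-1}$ approximates $g$ as required with weight $|x-x_0|w$. □

Scale $g$ to have range $[0,1]$, and put $\Gamma_k=\gamma_k/\varepsilon_k$ and $\Gamma=e^{-\mathcal K}$. The concave functions $\Gamma_k$ converge pointwise to $\Gamma>0$. Hence $\Gamma_k/\Gamma\to1$ uniformly on compact subsets of $(0,1)$.

By analyticity, Lemma 3 applies to $w=1-g$. A maximizing pair has $Pw+P'w\le2(1-p)$. With $C=1/G(1-g)$, Eq. (11) gives

$$
\sup_p\frac{\Gamma_k(p)}{1-p}\le C+o(1). \tag{16}
$$

The affine function $t\mapsto1+\lambda_p(t-p)$ is nonnegative on $[0,1]$ and equals $1$ at $p$. Its values at $0$ and $1$ are thus at most $1/(1-p)$ and $1/p$. It follows that $(1-p)w_p\le1-g+(1-p)/p$, and monotone convergence gives

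$$
\frac{\Gamma(p)}{1-p}=\frac1{G((1-p)w_p)}\ge\frac1{G(1-g+(1-p)/p)}\longrightarrow C\qquad(p\uparrow1).
$$

By concavity and nonnegativity, $\Gamma_k(p)/(1-p)$ and $\Gamma(p)/(1-p)$ are nondecreasing. For all $p\ge p_0$, both therefore lie between $\Gamma(p_0)/(1-p_0)-o(1)$ and $C+o(1)$. Letting $k\to\infty$ and then $p_0\uparrow1$ proves uniformity at the upper end, as well as Eq. (7).

At the lower end, use $w=g$. Equation (11) gives

$$
\gamma_k(p)\le(1+o(1))\,\frac{\varepsilon_k}{2G(g)}\,(2p+\gamma_k(p)).
$$

Since $\varepsilon_k\to0$, this yields $\sup_p\Gamma_k(p)/p\le1/G(g)+o(1)$. Also $pw_p\le g+p/(1-p)$, and the functions $\Gamma_k(p)/p$ and $\Gamma(p)/p$ are nonincreasing. The same squeeze completes the proof of Theorem 2. □

## D Proof of the atomic law

Put $g_i=c_i|x-x_i|^{\tau_i}$. At interior points, Eq. (8) gives $2k^\tau E_k(g_i)\to A_i$. At endpoints, the substitution $1\mp x=2t^2$ gives $E_k((1\mp x)^{\tau/2})=2^{\tau/2}E_{2k}(|t|^\tau)$, and the same limit follows.

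Let $v_i(x)=1-(x-x_i)^2/4$. This function takes values in $[0,1]$ and equals $1$ only at $x_i$. Fix $m\ge1$. The function $(1-v_i^m)g_i$ is a polynomial times $|x-x_i|^{\tau_i+2}$, so it is $C^2$. Jackson's theorem states that $E_k(f)=o(k^{-s})$ for $f\in C^s[-1,1]$ and integer $s\ge1$. Hence this function has approximation error $o(k^{-\tau})$.

Approximate the remaining part $v_i^mg_i$ by $v_i^m$ times the best approximant of $g_i$ of degree $k-2m$. Adding the two approximants gives $f_{i,k}\in\Pi_k$ with

$$
k^\tau|g_i-f_{i,k}|\le\tfrac12A_iv_i^m+o(1) \tag{17}
$$

uniformly. We now verify (U) and (L) for $e_k=k^{-\tau}$ and $\Lambda(P)=\sum_iA_iP(\{x_i\})$.

If $P_k\to P$, Eqs. (11) and (17) give $\limsup k^\tau W_k(P_k)\le\sum_iA_iPv_i^m$. Letting $m\to\infty$ proves (U).

For (L), Theorem 1 and compactness give equivalent laws $P_{i,k},P_{i,k}'$ with $P_{i,k}'g_i-P_{i,k}g_i=2E_k(g_i)$. Equation (17) with $m=1$ forces $P_{i,k}v_i+P_{i,k}'v_i\to2$. Both laws therefore converge to the point mass at $x_i$.

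For $j\ne i$ with $j\ge1$, Eq. (17) then gives

$$
\limsup_k k^\tau|P_{i,k}'g_j-P_{i,k}g_j|\le A_jv_j(x_i)^m
$$

for every $m$, so this limit is zero. The contribution of $g_0$ is also negligible. Hence $k^\tau(P_{i,k}'g-P_{i,k}g)\to A_i$.

Given $P$, replace its atom at each $x_i$ by the same mass distributed as $P_{i,k}$. Form a second law in the same way using $P_{i,k}'$. The two laws are equivalent and converge to $P$, and their scaled gap tends to $\Lambda(P)$. This proves (L), and Lemma 1 gives Theorem 3. □

## E Explicit constants and saturation

*Proof of Corollary 1.* We take the rows of Table 2 in order.

1. Here $g(x)=\sqrt{ab}\,e^{Rx/2}$. With $I_j$ the modified Bessel function, $\hat g_j=2\sqrt{ab}\,I_j(R/2)\sim2\sqrt{ab}\,(R/4)^j/j!$. Apply Theorem 2 with $\rho=0$.

2. Take $X$ to be one minus the score. Then $g(x)=(3-\sqrt{5-4x})/2=\frac32-|1-z/2|$. Write $(1-y)^{1/2}=\sum_jd_jy^j$, so that $d_j\sim-j^{-3/2}/(2\sqrt\pi)$. Dominated convergence gives
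$$
\hat g_j=-2\sum_{i\ge0}d_{j+i}d_i\,2^{-j-2i}\sim\frac{\sqrt3}{2\sqrt\pi}\,2^{-j}j^{-3/2}.
$$
Apply Theorem 2 with $\rho=1/2$.

3. Here $g(x)=1-((1-x)/2)^{1/r}$. Theorem 3 applies with $\tau=2/r$ and $A_1=2^{1-2/r}\beta_{2/r}$. A law with mean $p$ has mass at most $p$ at $Q=1$, with equality for a law on $\{0,1\}$.

4. Here $g=\text{const}+\log|1+\rho_0z|^2$, so $\hat g_j=-2(-\rho_0)^j/j$ for $j\ge1$. Apply Theorem 2 with $\rho=-\rho_0$.

5. The target $-u$ differs from
$$
\frac{|q-\delta|}{2\delta}-\frac{|q-1+\delta|}{2(1-\delta)}
$$
by a $C^1$ function. With $x=2q-1$, Theorem 3 applies with $\tau=1$. The constants at $q=\delta$ and $q=1-\delta$ are $\beta_1\sqrt{\delta(1-\delta)}/\delta$ and $\beta_1\sqrt{\delta(1-\delta)}/(1-\delta)$. Under $Pu=c$, the masses at these points are at most $\eta$ and $1-\eta$. The two-point law attains both bounds. □

*Proof of Proposition 3.* Take the law with mean $p$ on $\{0,1-\delta\}$ and shift it by $\delta$. The law of $u(Q)$ is unchanged, so the margin is at least $\delta$. The margin is also nonincreasing in $k$.

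Put $h=\frac12\log((1-\delta)/\delta)$, and rescale $u$ to $x\in[-1,1]$ so that the clamped probability is $g(x)=\sqrt{\delta(1-\delta)}\,e^{hx}$. Then $\hat g_j/\delta=2e^hI_j(h)$ for $j\ge1$.

For $k\ge1$, let $r_k$ be the tail $\sum_{j>k}\hat g_jT_j$ minus its linear interpolant at $\pm1$. Since $|T_j'|\le j^2$,

$$
|r_k(x)|\le2(1-|x|)\,\Sigma_k,\qquad\Sigma_k=\sum_{j>k}j^2\hat g_j .
$$

Suppose $\Sigma_k\le\delta/4$. The polynomial $f=g-r_k+\delta(1+x)/2\in\Pi_k$ then satisfies $0\le f-g\le\delta$, $f(-1)=\delta$ and $f(1)=1$. Hence $0\le f(x(q))-q\le\delta$ on all of $[0,1]$, and the margin equals $\delta$ by Theorem 1. Since $\Sigma_k\to0$, $k_\delta$ is finite.

Conversely, if the margin equals $\delta$, Eq. (2) gives

$$
\hat g_{k+1}\le2E_k(g)\le D_V\le\frac{\delta}{\min\{p,1-p\}}. \tag{18}
$$

Let $B(t)=\sqrt{1+t^2}-t\operatorname{arsinh}t$, which is strictly decreasing for $t>0$. Debye's asymptotic gives $\log I_j(h)=hB(t)+o(h)$ when $h\to\infty$ and $j/h\to t>0$ (Olver et al., 2010, §10.41). For $0<t<t_*$ and $k=\lfloor th\rfloor$, it follows that $\hat g_{k+1}/\delta\to\infty$. Thus Eq. (18) fails and $k_\delta>k$ for small $\delta$.

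For $t>t_*$, put $y=\operatorname{arsinh}t$. The generating function $\sum_{j\in\mathbb Z}I_j(h)e^{jy}=e^{h\cosh y}$ gives $I_j(h)\le e^{h\cosh y-jy}$. At $k=\lceil th\rceil$, this yields $\Sigma_k/\delta=O(h^2e^{h(1+B(t))})\to0$, so $k_\delta\le k$ for small $\delta$. Therefore $k_\delta/h\to t_*$. □
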